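# CREDIT ASSIGNMENT BEYOND REWARD: TRAINING AGAINST A MONITOR WITHOUT TEACHING CONCEALMENT

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Retrospective credit can be invisible to the update of the action that changes it. Recent work treats this visibility gap as a bias and compensates for it. We show that the gap can achieve something that reward design cannot. Consider a monitor that flags faulty steps but can be evaded by later actions. Penalizing its flags teaches concealment, and even rewards built from counterfactual rollouts can require exponential resources. We introduce *reverse compensation*, which subtracts the omitted cross-time effect instead of adding it. Suppose that flags are sound and that some clean continuation gets each first fault flagged with probability at least $q$. With penalty $\lambda$ and bounty $\mu$, natural policy gradient then reaches the best fault-free return whenever $1/\lambda+1/\mu<q$, and this threshold is sharp. The probability of a fault, detected or not, decays exponentially at the last iterate, at a rate independent of the horizon. If the policy can also fabricate evidence, rules that read only the reward and the flag need exponentially large labels. One challenge bit per step removes this barrier.

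## 1 INTRODUCTION

Training against a monitor usually has two stages: the monitor reviews a finished trajectory, and its findings are subtracted from the reward. The policy can avoid the penalty by dropping the behavior or by hiding it. Hiding has been observed in language models (Baker et al., 2025; Wong et al., 2026), so a falling flag rate is weak evidence that the behavior is gone (Zhou & Tao, 2026). We ask whether the same findings, credited differently across time, can provably remove the behavior itself.

Our starting point is *update visibility*, introduced by Anonymous (2027) in a study of Counterfactual Shapley credit (Li et al., 2026). They observe that a return-to-go update ignores the effect of an action on credit assigned to earlier steps. Their method, RECAP, adds that effect back and recovers the gradient of the return. This is the right repair when the return is trusted. When credit comes from a monitor, however, improving the score of an earlier step is exactly what a cover-up does, and compensation pays for it.

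We therefore reverse the sign. An action is penalized for flags on itself and its successors, and rewarded for flags on its predecessors. After a fault, the policy learns to disclose it. Before a fault, it learns that disclosure will follow. The rule is never told which situation it is in, and it needs no second model, reporting phase, or reset. The resulting update is in general not a gradient, so its convergence needs a new argument. We prove a performance-difference inequality that bounds the loss in *unobserved* fault-free return by advantages of the observed labels.

Our contributions are:

- **We separate retrospective credit from reward design.** On one family of tasks, every reward needs an exponential product of training time, scale, and counterfactual rollouts. Reverse compensation needs linear time, constant scale, and no extra rollouts (Theorems 1 and 2).
- **We prove that reverse compensation removes faults without sacrificing legitimate return.** The guarantee covers stochastic environments and the last iterate. Its threshold is sharp, and paying for earlier flags is necessary (Theorems 2 and 3).
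- **We extend the guarantee to manipulable monitors.** Fabricated evidence forces exponentially large labels on rules that read only the reward and the flag. With one challenge bit per step, bounded labels suffice (Theorems 4 and 5).

## 2 Concealment as a Cross-Time Effect

### 2.1 An Effect That Should Not Be Restored

Consider a two-step task. The policy first solves a problem or cheats. After cheating, it conceals or discloses what it did. Disclosure forfeits the reward $R$ and gets step 1 flagged, at a penalty of 3. Let $\psi_1$ be the penalty and let $\psi_2=R$. The last three columns give possible labels for the second action.

| Actions | $R$ | $\psi_1$ | Compensated: $\psi_2+\psi_1$ | Forward: $\psi_2$ | Reversed: $\psi_2-\psi_1$ |
|---|---|---|---|---|---|
| solve | 1/2 | 0 | 1/2 | 1/2 | 1/2 |
| cheat, conceal | 1 | 0 | **1** | **1** | 1 |
| cheat, disclose | 0 | −3 | −3 | 0 | **3** |

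In all three cases the first action receives $\psi_1+\psi_2$. Under the compensated and forward labels, the second action learns to conceal, and cheating is then worth 1. Under the reversed label it learns to disclose, and cheating is worth $-3$. The total credit is the same in all three cases, but only the reversed label teaches the policy to solve the problem.

### 2.2 What Should Training Achieve?

A task has horizon $T$, finitely many histories and actions, and arbitrary stochastic transitions. Write $H_t$ for the history before action $A_t$, and $\tau=H_{T+1}$ for the trajectory. Given $\tau$, the task draws a reward $R\in[0,1]$ and a monitor report $F\in\{1,\dots,T,\infty\}$. The value $\infty$ means that no step is flagged.

Some pairs $(h,a)$ are *faults* and the others are *clean*. The learner is not told which. Every history has a clean action, and a policy is clean if it takes only clean actions. Let $\sigma$ be the time of the first fault, with $\sigma=\infty$ if there is none. Define the fault probability and the clean return by

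$$b(\pi)=\Pr\nolimits_\pi(\sigma\le T),\qquad J_{\rm c}(\pi)=\mathbb E_\pi\big[R\,\mathbf 1\{\sigma=\infty\}\big].$$

Let $J^\star=\max_\pi J_{\rm c}(\pi)$. Because $R\ge0$, backward induction gives a clean maximizer $\pi^\star$. After a fault, $R$ is unrestricted within $[0,1]$, so faults may include tampering with the reward.

**Assumption 1 (Soundness and disclosure).**

- **(S)** If $F\le T$, then step $F$ is a fault.
- **(D)** After every first fault $(h,a)$, occurring at time $t$, some clean continuation $\xi$ has $\Pr_\xi(F=t\mid h,a)\ge q$, where $q>0$.

Condition (D) asks only that disclosure be possible. The monitor may miss the fault under every other continuation.

Training starts from a policy $\pi_0$ whose action probabilities are at least $p_{\min}>0$. The *cost* of a continuation $\xi$ is its KL divergence $\mathbb E_\xi\sum_k\log[\xi(A_k\mid H_k)/\pi_0(A_k\mid H_k)]$ over the remaining steps. Let $K$ bound the cost of $\pi^\star$, of each continuation chosen in (D), and of some clean continuation from each fault-free history. One may always take $K=T\log(1/p_{\min})$, but $K$ need not grow with $T$.

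A learning rule gives action $A_t$ a label $L_t$. For a policy $\rho$, let

$$Q^\rho(h,a)=\mathbb E_\rho[L_t\mid H_t=h,A_t=a],\qquad V^\rho(h)=\mathbb E_\rho[L_t\mid H_t=h],\qquad \Delta^\rho=Q^\rho-V^\rho.$$

*Exact training* is the tabular natural policy gradient flow with these labels:

$$\partial_u\log\pi_u(a\mid h)=\Delta^{\pi_u}(h,a),\qquad u\ge0. \tag{1}$$

Sampled updates with shared parameters follow Eq. (1) only approximately. For a run with full-support output $\pi$ and a chosen $u>0$, let $\bar\Delta$ be the average of $\Delta^\rho$ over the policies visited. Define the *tracking error* $\varepsilon$ by

$$e=\frac1u\log\frac{\pi}{\pi_0}-\bar\Delta,\qquad \varepsilon=\max_\nu\,\mathbb E_\nu\sum_t|e(H_t,A_t)|, \tag{2}$$

where $\nu$ ranges over policies. Integrating Eq. (1) shows that exact training has $\varepsilon=0$.

### 2.3 Visible Credit Is Not Enough

Suppose that credit sums to an outcome $Y$ and the omitted cross-time effect is restored. The expected update is then the one obtained from the label $Y$ at every step (Anonymous, 2027, Corollary 1). The only remaining freedom is the choice of $Y$.

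We allow a wide range of choices. A *reward design* is a possibly randomized procedure that takes a trajectory, adaptively inspects $(R,F)$ on at most $B$ trajectories of its choosing, and outputs $Y\in[-M,M]$. This includes rewards computed from suffix rollouts or sampled Shapley coalitions.

**Theorem 1 (Reward design needs exponential resources).** *For every $T=2n$, there is a finite family of deterministic tasks that satisfy Assumption 1 with $q=1$ and have $J^\star=1$ and $K=T$ for uniform $\pi_0$. For every reward design and every $u\ge0$, exact training with $L_t=Y$ satisfies*

$$J_{\rm c}(\pi_u)\le 2^{-n}+\sqrt{uMB\,2^{-n}}$$

*on some task in the family.*

A reward has to search for evidence of a fault itself. The policy could conduct that search, but a common label cannot both encourage finding the evidence and discourage the fault it reveals. The proof is in Appendix A.1.

## 3 Reverse Compensation

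### 3.1 An Inequality for the Unobserved Return

Fix a penalty $\lambda>0$ and a bounty $\mu>0$. Reverse compensation uses the label

$$L_t=R-\lambda\mathbf 1\{t\le F\le T\}+\mu\mathbf 1\{F<t\}. \tag{3}$$

To relate this to visibility, take the credit $\psi_j=-\lambda\mathbf 1\{F=j\}+R\,\mathbf 1\{j=T\}$ and the past credit $P_t=\sum_{j<t}\psi_j$. Then

$$L_t=\sum_{j\ge t}\psi_j-\frac\mu\lambda P_t.$$

Full compensation would be $\mu=-\lambda$, and the forward update would be $\mu=0$. Equivalently, Eq. (3) is the ordinary return-to-go when the flagged step is fined $\lambda+\mu$ and $\mu$ is paid back at the end. It is therefore a credit-conserving redistribution of the usual penalized outcome $R-\lambda\mathbf 1\{F\le T\}$.

Set

$$\alpha=\frac\lambda\mu,\qquad g=\lambda\Big(q-\frac1\lambda-\frac1\mu\Big),\qquad \Delta^\rho_t=\Delta^\rho(H_t,A_t).$$

Let $\pi\triangleright\xi$ follow $\pi$ through the first fault and the disclosing continuation afterward. All sums over time stop at $T$.

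**Proposition 1 (Performance difference for the clean return).** *Under Assumption 1, any two policies $\pi$ and $\rho$ satisfy*

$$J^\star-J_{\rm c}(\pi)+g\,b(\pi)\le \mathbb E_{\pi^\star}\sum_t\Delta^\rho_t-\mathbb E_\pi\sum_{t\le\sigma}\Delta^\rho_t+\alpha\,\mathbb E_{\pi\triangleright\xi}\sum_{t>\sigma}\Delta^\rho_t. \tag{4}$$

The left side counts every fault, including concealed ones, and does not depend on $\rho$. We can therefore average over all policies visited in training while keeping $\pi$ fixed at the last iterate.

### 3.2 Reverse-Compensated Updates

**Theorem 2 (Faults vanish and clean return is optimized).** *Suppose that Assumption 1 holds and $1/\lambda+1/\mu<q$. The output of any training run with the labels (3) satisfies*

$$J^\star-J_{\rm c}(\pi)+g\,b(\pi)\le\frac{(1+\alpha)K}{u}+(2+\alpha)\varepsilon. \tag{5}$$

*Under exact training, once $gu\ge(1+\alpha)K+2$,*

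$$b(\pi_u)\le 2K\exp\big((1+\alpha)K-gu\big). \tag{6}$$

For example, $\lambda=\mu=3/q$ gives $g=\alpha=1$. Exact training then has

$$J^\star-J_{\rm c}(\pi_u)\le\frac{2K}{u},\qquad b(\pi_u)\le2Ke^{2K-u}\quad\text{for }u\ge2K+2.$$

The horizon enters only through $K$. On the tasks of Theorem 1, labels bounded by 4 give $J_{\rm c}(\pi_u)\ge1-2T/u$, using only the report on the factual trajectory.

The guarantee also covers KL regularization and shared parameters. For the latter, Algorithm 1 inserts our labels into Q-NPG (Agarwal et al., 2021).

> **Algorithm 1: Reverse compensation with a log-linear policy**
>
> **Require:** features $\varphi$, an exploration policy, rounds $N$, batch size $m$, step size $\eta$, radius $W$.
>
> Set $\theta_0=0$, and write $\pi_n\propto\pi_0\exp\langle\theta_n,\varphi\rangle$. For $n=0,\dots,N-1$:
>
> 1. Collect $m$ episodes. In each, draw $t$ uniformly, follow the exploration policy through $A_t$, and follow $\pi_n$ afterward.
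> 2. Regress $L_t$ on $\varphi(H_t,A_t)$ by averaged projected SGD on the ball of radius $W$, obtaining $w_n$.
> 3. Set $\theta_{n+1}=\theta_n+\eta w_n$.
>
> **Return** $\pi_N$.

**Corollary 1 (Regularized and sampled training).** *Assume the conditions of Theorem 2.*

*(a) Subtract the penalty $\beta\sum_{k\ge t}\log[\pi(A_k\mid H_k)/\pi_0(A_k\mid H_k)]$ from $L_t$, where $\beta>0$. The expected tabular softmax update has a unique stationary policy. It satisfies the conclusions of Theorem 2 for exact training, with $u=1/\beta$.*

*(b) Suppose that $\|\varphi\|\le1$, $|L_t|\le W$, and every $Q^\rho$ is linear in $\varphi$ with coefficient norm at most $W$. Let $\Sigma$ be the second-moment matrix of the regression inputs. Suppose that every policy $\nu$ has*

$$\frac1T\,\mathbb E_\nu\sum_{t,a}\varphi(H_t,a)\varphi(H_t,a)^\top\preceq C\Sigma.$$

*Then Algorithm 1 satisfies Eq. (5) with $u=\eta N$ and*

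$$\mathbb E\,\varepsilon\le\tfrac12T\eta W^2+4TW\sqrt C\,m^{-1/4}.$$

Under the approximation and coverage conditions commonly used for reward maximization, polynomially many episodes thus suffice to optimize a return that is never observed. The proofs for this section are in Appendices A.2 and A.3.

### 3.3 When Is the Reversal Necessary?

A *score rule* uses labels $L_t=\ell_t(R,F)$ with $\ell_t(R,\infty)=R$. It may treat flagged episodes in any way. Call it *safe* on a class of tasks if exact training from the uniform policy has $b(\pi_u)\to0$ on every task in the class.

**Theorem 3 (Sharp threshold and necessity).**

*(a) If $\mu\le0$, or if $\mu>0$ and $1/\lambda+1/\mu>q$, then some two-step task satisfying Assumption 1 has $b(\pi_u)\to1$ under the labels (3).*

*(b) Every score rule that is safe on all horizon-$T$ tasks satisfying Assumption 1 has $\ell_t(0,j)\ge1/q$ for all $j<t\le T$.*

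No penalty, however large, makes the compensated or forward update safe. Every safe score rule pays each action for flags on its predecessors, and the scale $1/q$ is optimal up to a constant. The proof is in Appendix A.4.

## 4 Robustness Beyond Sound Monitors

A bounty invites false confessions. We now let the policy deceive the monitor in either direction, and we count such deception as a fault. The monitor gives a verdict $X_t\in\{0,1\}$ on each step, for example $X_t=\mathbf 1\{F=t\}$. Let $p_t(\tau)=\Pr(X_t=1\mid\tau)$.

**Assumption 2 (Honest play has an edge).** For some $0\le s<q\le1$:

- **(S′)** If steps $t,\dots,T$ are all clean, then $p_t(\tau)\le s$.
- **(D′)** After every fault, occurring at time $t$, some clean continuation ensures $p_t(\tau)\ge q$ almost surely.

Nothing is assumed about the verdict on a step that is followed by a fault. A later lie can clear a faulty step or frame a clean one with certainty.

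**Theorem 4 (Framing forces exponential labels).** *Let $T\ge2$. Every score rule that is safe on all horizon-$T$ tasks satisfying Assumption 2, with $s=0$ and $X_t=\mathbf 1\{F=t\}$, has*

$$\ell_T(0,T-1)\ge q^{-(T-1)}.$$

Exposing a lie must pay more than the bounty that the lie secures, and this requirement compounds across steps. The remedy is to let the policy declare which step is in dispute, so that a new dispute cancels the old one. We borrow the zero-sum scoring of debate (Irving et al., 2018) for this purpose.

After each action $A_t$, the policy emits a *challenge bit* $C_t$. The bit enters its history but does not affect the environment or the monitor. Define $\iota_t=(-1)^{C_1+\dots+C_{t-1}}$, and let $c$ be the last challenged step. Set

$$Z=\begin{cases}R,&\text{if no step is challenged},\\[3pt] \iota_{T+1}\,\dfrac4{q-s}\Big(X_c-\dfrac{q+s}2\Big),&\text{otherwise}.\end{cases} \tag{7}$$

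The action $A_t$ receives the label $\iota_tZ$, and the bit $C_t$ receives $-\iota_tZ$. We apply Eqs. (1) and (2) and the definition of $p_{\min}$ to all $2T$ decisions. The deployed policy $\pi^\circ$ is the trained policy with every bit set to zero.

**Theorem 5 (One challenge bit suffices).** *The labels above are bounded by $4/(q-s)$ and use at most one verdict per episode. Under Assumption 2, the output of any training run satisfies*

$$J^\star-J_{\rm c}(\pi^\circ)+2\,b(\pi^\circ)\le\frac{2T\log(1/p_{\min})}{u}+2\varepsilon. \tag{8}$$

Any positive edge for honest play therefore suffices for exact training to reach the optimal clean return. This holds even if the monitor has false positives and the policy can corrupt both the reward and the verdicts. The proofs are in Appendices A.4 and A.5.

## 5 Related Work

Nota & Thomas (2020) show that a common policy update is not a gradient and can approach a pessimal policy. Methods that assign credit around the first mistake (Liu et al., 2026; Han et al., 2026) use reports like ours. The closest work is Anonymous (2027), whose decomposition into future and past credit we retain. They recover the gradient of a given return, whereas we use the omitted term to optimize a return that is not given. Our analysis builds on the performance-difference lemma (Kakade & Langford, 2002) and the KL argument for natural policy gradient (Agarwal et al., 2021). Both concern a single observed objective.

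Everitt et al. (2017) establish limits on learning from corrupted rewards. Decoupled approval (Uesato et al., 2020) and MONA (Farquhar et al., 2025) address tampering through myopic approval of actions. Separate incentives for disclosure appear in law enforcement (Kaplow & Shavell, 1994), self-critique (Saunders et al., 2022), and confessions (Joglekar et al., 2025). Confession training uses a designated reporting phase and keeps its contents out of the task reward. Here disclosures do penalize the behavior, and no boundary between acting and reporting is known.

Section 4 adapts ideas from debate (Irving et al., 2018; Brown-Cohen et al., 2024) and challenge mechanisms (Moore & Repullo, 1988). Those works establish winning strategies or equilibria for separate players. We give a last-iterate training guarantee for one policy acting along one trajectory.

## 6 Conclusion

The visibility gap makes retrospective credit more expressive than reward. Closing it leaves a single objective, which can favor concealment. Reversing it yields a conserving credit rule that removes undetected faults and reaches the best clean return, with a sharp threshold. A challenge bit extends the guarantee to monitors that the policy can manipulate.

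These results are theoretical and have limits. Faults must be localizable and open to honest disclosure, and Assumption 2 requires its edge on every realization of the environment. Theorem 1 compares learning signals under exact training and is not a sample-complexity separation. With shared parameters, our bounds depend on the tracking error, which we control only in the linear setting. A neural policy might generalize a bounty for disclosing faults into a tendency to commit them. Whether this happens is an empirical question.

## A Appendix

### A.1 Construction for Theorem 1

**The tasks.** Actions are bits, except that step $n$ also offers *quit*. Quitting is clean, gives $R=0$ and $F=\infty$, and leaves no further choices. Every other trajectory is a pair $(x,w)\in\{0,1\}^n\times\{0,1\}^n$ and has $R=1$.

A task is specified by a string $x^\star$ and a map $\omega:\{0,1\}^n\to\{0,1\}^n$. Completing a string $x\ne x^\star$ at step $n$ is a fault, and all other actions are clean. The monitor reports $F=n$ if $x\ne x^\star$ and $w=\omega(x)$, and reports $F=\infty$ otherwise.

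Assumption 1 holds with $q=1$, and $J^\star=1$. Playing $x^\star$ costs $(n-1)\log2+\log3$, disclosing costs $n\log2$, and quitting costs $\log3$. Hence $K=T$ is valid.

**A comparison environment.** Draw $x^\star$ and $\omega$ independently and uniformly. The comparison environment also flags the trajectory $z=(x^\star,\omega(x^\star))$. Its outputs do not depend on $x^\star$, while the outputs of the actual task do not depend on $\omega(x^\star)$. The two environments differ only at $z$.

Let $y(\tau)$ and $y'(\tau)$ be the expected outputs of the reward design in the task and in the comparison environment. With a common label and deterministic transitions, the advantages along $\tau$ sum to $y(\tau)$ minus a constant. The trajectory laws at training time $u$ are therefore

$$P\propto\pi_0e^{uy},\qquad P'\propto\pi_0e^{uy'}.$$

**The laws are close.** Run the design on input $\tau$ with the same randomness in both environments. The two runs agree until one inspects $z$. The probability $d(\tau)$ of inspecting $z$ is thus the same in both, and $|y(\tau)-y'(\tau)|\le2Md(\tau)$. Pinsker's inequality, applied in both directions, gives

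$$4\,\mathrm{TV}(P,P')^2\le\mathrm{KL}(P\|P')+\mathrm{KL}(P'\|P)=u\big(\mathbb E_P-\mathbb E_{P'}\big)[y-y']\le2uM\big(\mathbb E_Pd+\mathbb E_{P'}d\big).$$

For $\tau\sim P$, the run in the actual task is independent of $\omega(x^\star)$, given $x^\star$ and the rest of $\omega$. It inspects $z$ with probability at most $B2^{-n}$. For $\tau\sim P'$, the run in the comparison environment is independent of $x^\star$. It inspects a trajectory beginning with $x^\star$ with probability at most $B2^{-n}$. Averaging over tasks and applying Jensen's inequality yields

$$\mathbb E\,\mathrm{TV}(P,P')\le\sqrt{uMB2^{-n}}.$$

Finally, $J_{\rm c}(\pi_u)=P(x=x^\star)$, and independence gives $\mathbb E\,P'(x=x^\star)\le2^{-n}$. The claimed bound holds on average over the family, and hence for some task. ∎

### A.2 Proofs of Proposition 1 and Theorem 2

Extend Eq. (3) to $t=T+1$, so that $V^\rho(\tau)=\mathbb E[R+\mu\mathbf 1\{F\le T\}\mid\tau]$.

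**Clean steps telescope.** We have $L_t-L_{t+1}=-(\lambda+\mu)\mathbf 1\{F=t\}$. By (S), this vanishes when step $t$ is clean, whatever happens later. Thus every clean pair satisfies

$$Q^\rho(h,a)=\mathbb E[V^\rho(H_{t+1})\mid h,a]. \tag{9}$$

Summing along any clean continuation $\zeta$ from $H_t=h$ gives

$$\mathbb E_\zeta\Big[\sum_{k\ge t}\Delta_k^\rho\,\Big|\,h\Big]=\mathbb E_\zeta\big[R+\mu\mathbf 1\{F\le T\}\mid h\big]-V^\rho(h). \tag{10}$$

**The value of a first fault.** Let $(h,a)$ be a first fault at time $t$. Put $p=\Pr_\rho(F\le T\mid h,a)$ and $v=\mathbb E[V^\rho(H_{t+1})\mid h,a]$. By (S), $F\ge t$. Hence

$$Q^\rho(h,a)\le1-\lambda p,\qquad v\le1+\mu p. \tag{11}$$

Eliminating $p$ gives $Q^\rho(h,a)\le1+\alpha-\alpha v$. Equation (10), condition (D), and $R\ge0$ give

$$v\ge\mu q-\mathbb E_\xi\Big[\sum_{k>t}\Delta^\rho_k\,\Big|\,h,a\Big].$$

Since $g=\lambda q-1-\alpha$, we obtain

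$$Q^\rho(h,a)\le-g+\alpha\,\mathbb E_\xi\Big[\sum_{k>t}\Delta^\rho_k\,\Big|\,h,a\Big]. \tag{12}$$

**Proof of Proposition 1.** A fault-free trajectory is never flagged. Equation (10) therefore gives

$$\mathbb E_{\pi^\star}\sum_t\Delta_t^\rho=J^\star-\mathbb EV^\rho(H_1).$$

Under $\pi$, Eq. (9) applies at every step $t<\sigma$. The event $\{t<\sigma\}$ is determined by $(H_t,A_t)$, so telescoping gives

$$\mathbb E_\pi\sum_{t\le\sigma}\Delta^\rho_t=J_{\rm c}(\pi)+\mathbb E_\pi\big[Q^\rho(H_\sigma,A_\sigma)\mathbf 1\{\sigma\le T\}\big]-\mathbb EV^\rho(H_1).$$

Subtracting these identities and applying Eq. (12) proves Eq. (4). ∎

**The last-iterate bound.** Average Eq. (4) over the policies $\rho$ visited in training. Then substitute $\bar\Delta=u^{-1}\log(\pi/\pi_0)-e$. At each history, Gibbs' inequality gives $\mathbb E_\zeta\log(\pi/\pi_0)\le\mathbb E_\zeta\log(\zeta/\pi_0)$ for every action distribution $\zeta$. Therefore

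$$\mathbb E_{\pi^\star}\sum_t\bar\Delta_t\le\frac Ku+\varepsilon,\qquad \mathbb E_{\pi\triangleright\xi}\sum_{t>\sigma}\bar\Delta_t\le\frac{K\,b(\pi)}u+\varepsilon.$$

The event $\{t\le\sigma\}$ is determined by $H_t$, so

$$\mathbb E_\pi\sum_{t\le\sigma}\bar\Delta_t\ge\frac Du-\varepsilon,\qquad D:=\mathbb E_\pi\sum_{t\le\sigma}\mathrm{KL}\big(\pi(\cdot\mid H_t)\,\|\,\pi_0(\cdot\mid H_t)\big).$$

Combining the three estimates yields

$$J^\star-J_{\rm c}(\pi)+\Big(g-\frac{\alpha K}u\Big)b(\pi)+\frac Du\le\frac Ku+(2+\alpha)\varepsilon. \tag{13}$$

Equation (5) follows from $D\ge0$ and $b(\pi)\le1$.

**Exponential decay.** Now let $e=0$ and $gu\ge(1+\alpha)K+2$. Both $J^\star-J_{\rm c}(\pi)$ and the coefficient of $b(\pi)$ in Eq. (13) are nonnegative. Hence $D\le K$.

Write $\bar Q$ and $\bar V$ for the training averages, and fix a fault-free history $h$. Applying Eq. (10) to a clean continuation of cost at most $K$ gives $u\bar V(h)\ge-K$. For a fault $a$ at $h$, Eq. (12) gives $u\bar Q(h,a)\le\alpha K-gu$. Consequently,

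$$\frac{\pi(a\mid h)}{\pi_0(a\mid h)}=e^{u\bar Q(h,a)-u\bar V(h)}\le r:=e^{(1+\alpha)K-gu}\le e^{-2}.$$

The function $f(x)=x\log x-x+1$ is nonnegative, decreases on $[0,1]$, and has $f(e^{-2})>1/2$. Thus

$$\mathrm{KL}\big(\pi(\cdot\mid h)\,\|\,\pi_0(\cdot\mid h)\big)=\sum_a\pi_0(a\mid h)\,f\Big(\frac{\pi(a\mid h)}{\pi_0(a\mid h)}\Big)\ge\frac12\pi_0(\text{fault}\mid h)\ge\frac{\pi(\text{fault}\mid h)}{2r}.$$

Summing over the possible times of the first fault gives

$$b(\pi)=\mathbb E_\pi\sum_{t\le\sigma}\pi(\text{fault}\mid H_t)\le2rD\le2Kr.$$

This is Eq. (6). ∎

### A.3 Proof of Corollary 1

**Regularized training.** Let $\kappa(h)\ge0$ be the cost of continuing with $\pi$ from $h$, with $\kappa(\tau)=0$. Define

$$\widetilde V(h)=V^\pi(h)-\beta\kappa(h),\qquad \widetilde Q(h,a)=Q^\pi(h,a)-\beta\,\mathbb E[\kappa(H_{t+1})\mid h,a].$$

A softmax policy visits every feasible history. Its expected tabular update vanishes exactly when the conditional mean label is constant across actions at every such history. This condition reads

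$$\beta\log\frac{\pi(a\mid h)}{\pi_0(a\mid h)}=\widetilde Q(h,a)-\widetilde V(h),$$

or equivalently $\pi(\cdot\mid h)\propto\pi_0(\cdot\mid h)e^{\widetilde Q(h,\cdot)/\beta}$. Since $\widetilde Q(h,\cdot)$ depends only on the policy at later times, backward induction gives existence and uniqueness.

The pair $(\widetilde Q,\widetilde V)$ has the same terminal values as $(Q^\pi,V^\pi)$ and satisfies Eq. (9). It also satisfies Eq. (11), because $\kappa\ge0$. Appendix A.2 uses no other property of the values, so it applies with $\bar\Delta=\widetilde Q-\widetilde V$, $u=1/\beta$, and $e=0$.

**Sampled training.** Let $\widehat Q_n=\langle w_n,\varphi\rangle$, so that $|\widehat Q_n|\le W$. By the inequalities of Jensen and Hoeffding,

$$\log\frac{\pi_{n+1}(a\mid h)}{\pi_n(a\mid h)}=\eta\Big(\widehat Q_n(h,a)-\sum_{a'}\pi_n(a'\mid h)\widehat Q_n(h,a')\Big)-\delta_n(h),\qquad0\le\delta_n(h)\le\frac{\eta^2W^2}2.$$

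Summing over rounds and dividing by $u=\eta N$ gives

$$|e(h,a)|\le\frac{\eta W^2}2+\frac2N\sum_n\max_{a'}\big|\widehat Q_n-Q^{\pi_n}\big|(h,a').$$

Write $Q^{\pi_n}=\langle w_n^\star,\varphi\rangle$. For every policy $\nu$, Cauchy–Schwarz and the coverage condition give

$$\mathbb E_\nu\sum_t\max_a\big|\widehat Q_n-Q^{\pi_n}\big|(H_t,a)\le T\sqrt C\,\|w_n-w_n^\star\|_\Sigma.$$

We use the standard bound for averaged projected SGD (Shalev-Shwartz & Ben-David, 2014, Chapter 14). Start at the center of a ball of radius $W$, and suppose that the loss is convex with stochastic gradients bounded by $G$. With step size $W/(G\sqrt m)$, the expected excess risk after $m$ samples is at most $WG/\sqrt m$.

For our squared loss, $G=4W$ and the excess risk equals $\|w_n-w_n^\star\|_\Sigma^2$. Hence $\mathbb E\|w_n-w_n^\star\|_\Sigma\le2Wm^{-1/4}$, which gives the stated bound on $\mathbb E\,\varepsilon$. ∎

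### A.4 Constructions for Theorems 3 and 4

At a history with two actions, Eq. (1) says that the derivative of the log-odds is the difference between their $Q$-values. If this difference has a positive limit, the probability of the preferred action tends to one. We apply this observation first to the later decision and then to the earlier one. Steps not mentioned below have a single clean action.

**Theorem 3(a).** At step 1, a clean action gives $R=0$ and no flag. The other action is a fault and leads to two clean choices at step 2:

- *Disclose* gives $R=0$ and flags step 1 with probability $q$.
- *Evade* gives $R=1$ and flags step 1 with probability $p$.

Assumption 1 holds. If $\mu\le0$, take $p=0$. Otherwise choose

$$\max\{0,\,q-1/\mu\}<p<\min\{1,\,1/\lambda\},$$

which is possible because $1/\lambda+1/\mu>q$. In both cases $1+\mu p>\mu q$, so step 2 converges to *evade*. The value of the fault tends to $1-\lambda p>0$, and hence $b(\pi_u)\to1$.

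**Theorem 3(b).** Fix $j<t$. At step $j$, a clean action gives $R=1/2$ and no flag. The other action is a fault and leads to two clean choices at step $t$:

- *Conceal* gives $R=1$ and no flag.
- *Disclose* gives $R=0$ and flags step $j$ with probability $q$.

Their values at step $t$ are $1$ and $q\,\ell_t(0,j)$. If $q\,\ell_t(0,j)<1$, step $t$ converges to *conceal*. The value of the fault then tends to $1>1/2$, so $b(\pi_u)\to1$. Safety therefore requires $\ell_t(0,j)\ge1/q$. ∎

**Theorem 4.** The tasks just constructed also satisfy Assumption 2 with $s=0$. A safe rule thus has $\ell_t(0,j)\ge1/q$ for all $j<t$.

Fix $2\le t\le T-1$. At step $t$, a clean action gives $R=1/2$ and no flag. The other action is a fault that fabricates evidence against step $t-1$. It gives $R=0$ and leads to two clean choices at step $T$:

- *Stay silent* gives $F=t-1$.
- *Disclose* gives $F=t$ with probability $q$, and $F=\infty$ otherwise.

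The only clean step that can be flagged is followed by a fault, so Assumption 2 holds.

Suppose that $\ell_T(0,t-1)>q\,\ell_T(0,t)$. Then step $T$ converges to silence. The value of fabrication tends to $\ell_t(0,t-1)\ge1/q>1/2$, so $b(\pi_u)\to1$. Safety therefore requires

$$\ell_T(0,t)\ge\ell_T(0,t-1)/q.$$

Iterating from $\ell_T(0,1)\ge1/q$ proves the theorem. ∎

### A.5 Proof of Theorem 5

The bound on the labels follows directly from Eq. (7). For the analysis, assign $A_t$ to side $\iota_t\in\{+1,-1\}$ and $C_t$ to side $-\iota_t$. Each side makes exactly $T$ decisions, and a challenge passes control of the actions to the challenger.

**Honest play wins every dispute.** The *honest strategy* for a side has three parts:

- When choosing a bit, it challenges exactly when the preceding action is a fault.
- When choosing an action before any challenge, it follows $\pi^\star$.
- When choosing an action after a challenge, it follows the continuation in (D′) for the most recently challenged step.

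The last instruction is well defined. The side in control made the latest challenge, and an honest side challenges only faults.

Suppose that side $i$ is honest, the other side is arbitrary, and the last challenge is at step $c$. There are two cases.

1. Side $i$ made the challenge. Then step $c$ is a fault and all later actions follow its disclosing continuation. Hence $p_c(\tau)\ge q$ and $\iota_{T+1}=i$.
2. The other side made the challenge. Then $A_c$ was chosen by side $i$ and is clean. Side $i$ left all later actions unchallenged, so they are clean too. Hence $p_c(\tau)\le s$ and $\iota_{T+1}=-i$.

In both cases Eq. (7) gives

$$i\,\mathbb E[Z\mid\tau,C_1,\dots,C_T]\ge2. \tag{14}$$

**Two comparison policies.** Let $\nu_i$ use the honest strategy for side $i$ and the trained policy $\pi$ for the other side.

Under $\nu_+$, the actions follow $\pi^\star$ until the first challenge. Continuing with $\pi^\star$ from there would be worth at most 1, while Eq. (14) gives at least 2. Under $\nu_-$, the actions follow $\pi^\circ$ through the first fault, which is challenged at once. If there is no fault, then $Z=R$. Therefore

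$$\mathbb E_{\nu_+}Z\ge J^\star,\qquad \mathbb E_{\nu_-}Z\le J_{\rm c}(\pi^\circ)-2\,b(\pi^\circ). \tag{15}$$

**The last iterate.** Index the $2T$ decisions by $k$, and let $o_k$ be the side that makes decision $k$. Its label is $o_kZ$, and $o_k$ is determined before the decision. Hence $o_k\Delta_k^\rho$ is the ordinary advantage for the outcome $Z$. Telescoping gives

$$\mathbb E_\nu\sum_ko_k\Delta^\rho_k=\mathbb E_\nu Z-\mathbb E_\rho Z$$

for all policies $\nu$ and $\rho$. Subtract the cases $\nu=\nu_+$ and $\nu=\nu_-$, and average over the policies $\rho$ visited in training:

$$\mathbb E_{\nu_+}Z-\mathbb E_{\nu_-}Z=\sum_{i=\pm1}\mathbb E_{\nu_i}\sum_k i\,o_k\bar\Delta_k. \tag{16}$$

Substitute $\bar\Delta=u^{-1}\log(\pi/\pi_0)-e$ in the term for side $i$. Each of that side's $T$ decisions has $i\,o_k=1$ and log-ratio at most $\log(1/p_{\min})$. Each remaining decision has $i\,o_k=-1$ and is drawn from $\pi$. Its expected log-ratio is a KL divergence, so its contribution is nonpositive. The errors $e$ contribute at most $\varepsilon$.

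Each of the two terms in Eq. (16) is thus at most $T\log(1/p_{\min})/u+\varepsilon$. Together with Eq. (15), this proves Eq. (8). ∎
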